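# On the Regularity of Optimal Controls at the Switching Times of Impulsive Hybrid Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal controls at the instants when an impulsive hybrid system meets its switching manifolds. The problems considered have a prescribed sequence of transversal autonomous switchings, a free terminal state, and smooth dynamics and running costs which are affine in the control. The jumps vary in a finite dimensional family which satisfies a rank condition, and the vector fields are held fixed. Under a Lie bracket nondegeneracy condition it is shown that, for almost every member of the family, singular arcs and chattering do not reach the switching times. If the control set is a polytope, every locally optimal control equals a vertex on each side of each switching time. If it is strictly convex, the control has one-sided limits there. When the switching manifolds are also displaced, the Hamiltonian has a unique minimizer on each side for almost every value of the parameters, provided that the control set is compact and convex with countably many nontrivial exposed faces. Examples show the role of each hypothesis.

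## 1. Introduction

Necessary conditions for the optimal control of hybrid systems are available in many forms, see e.g. [3, 9, 10, 12, 13, 16, 18]. In particular, Taringoo and Caines [18] derive a Hybrid Minimum Principle (HMP) for systems on Riemannian manifolds whose state jumps when it meets a switching manifold. They carry a needle variation through the switching, and both the derivative of the switching time and the multiplier in the adjoint jump are computed from the values of the optimal control just before and just after the switching. The same values appear in [12].

An optimal control is only known to be measurable, so these values need not exist. Contrary to a remark in [18, Section 3.2], a change on a null set cannot in general make a given time a Lebesgue point. The HMP can be stated without these values, but the question remains whether they exist. Almost every time is a Lebesgue point, yet the switching time is selected by the optimization. Can it be attracted to the irregular times of the control?

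The regularity theory of non-hybrid problems does not decide this. Every measurable control is time optimal for some smooth system [15], and chattering extremals are stable under perturbation of the vector fields [11, 20]. For single input systems satisfying a bracket condition, extremal controls are smooth on an open dense set of times [1]. For generic vector fields the exceptional set is countable when there is one input [5], or an even number of inputs in a ball [4]. These results bound the set of irregular times, but they do not exclude a designated time from it.

In this paper we show that the jump itself provides enough freedom to do so. We fix smooth control affine dynamics and running costs, with a free terminal state and prescribed transversal switchings, and we vary finitely many parameters of the jumps. In $\mathbb R^n$ it is enough to translate each jump map and to add a linear switching cost. If the control set is a polytope and a bracket condition holds, then for almost every parameter value every locally optimal control equals a vertex on each side of each switching time (Theorem 4.4). The dimension, the number of inputs and the length of the brackets involved are arbitrary, and no genericity of the vector fields is required. Theorem 4.4 also treats strictly convex control sets, and Theorem 4.5 treats displacements of the switching manifolds.

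The proof shows that, as the parameters vary, the adjoint vectors at the switching times move along a set which is almost everywhere Lagrangian. Two relations which hold on such a set imply their Poisson bracket, and this removes the control from the leading term of the switching functions.

Several ingredients are known in other settings. The combination of a twist condition with Alexandrov's theorem is standard in optimal transport [19]. Iteration of brackets at density points is the method used to show that characteristic sets are null [2, 8]. Theorem 4.5 is an analogue of generic strict complementarity in nonlinear programming [14]. Perturbations of the terminal cost are used in [6] to study uniqueness and conjugate points, and the symplectic nature of the adjoint jump is studied in [7].

Section 2 defines the hybrid systems considered, and Section 3 gives the form of the HMP which we need. The regularity theorems are stated in Section 4 and examples are presented in Section 5. The longer proofs are given in Appendices A–C.

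## 2. Hybrid Systems

We follow the framework of [18], with switching costs allowed. The sequence of discrete states is given a priori and is labelled $0,1,\dots,L$. Smooth means $C^\infty$.

**Definition 2.1.** A *parametrized impulsive hybrid system* consists of:

- a smooth $n$ dimensional Riemannian manifold $\mathcal M$ and a compact convex *control set* $U\subset\mathbb R^m$;
- controlled vector fields $f_i:\mathcal M\times U\to T\mathcal M$, for $0\le i\le L$;
- *switching manifolds* $\mathcal S_i=\{N_i=\sigma_i\}$, for $1\le i\le L$, with levels $\sigma\in(-1,1)^L$;
- *jump maps* $\zeta_i^\theta:\mathcal M\to\mathcal M$ and *switching costs* $c_i^\theta:\mathcal M\to\mathbb R$, which depend on a parameter $\theta$ in an open set $\Theta\subset\mathbb R^r$.

The following hypotheses are in force throughout.

***A1***: The fields $f_i$ and the running costs $l_i:\mathcal M\times U\to\mathbb R$ are smooth, and are affine in the control. The terminal cost $h$ is smooth, and $\zeta_i^\theta(x)$, $c_i^\theta(x)$ are smooth in $(\theta,x)$.

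***A2***: Each $N_i$ is a smooth function without critical points on an open subset of $\mathcal M$, and $N_i^{-1}(I)$ is closed in $\mathcal M$ for every compact $I\subset(-1,1)$.

For a compact two-sided hypersurface, $N_i$ may be taken to be a multiple of the signed distance on a tubular neighbourhood. No controllability is assumed. The initial state $x_0$ and the times $t_0<t_f$ are fixed.

**Definition 2.2.** A measurable control $u:[t_0,t_f]\to U$ is *admissible* for $(\theta,\sigma)$ if there are times $t_0<t_1<\dots<t_{L+1}=t_f$ and a trajectory $x$ from $x_0$ with the following properties. On $[t_i,t_{i+1})$ it solves $\dot x=f_i(x,u)$, and it extends continuously to the right endpoint. For $1\le i\le L$ it avoids $\mathcal S_i$ on $[t_{i-1},t_i)$, and

$$x(t_i^-)\in\mathcal S_i,\qquad x(t_i^+)=\zeta_i^\theta(x(t_i^-)),\qquad \liminf_{t\uparrow t_i}\frac{|N_i(x(t))-\sigma_i|}{t_i-t}>0. \tag{2.1}$$

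The last condition expresses transversality without reference to a value of the control. If $u$ has a left limit at $t_i$, it reduces to $f_{i-1}(x(t_i^-),u(t_i^-))\notin T\mathcal S_i$. Limits of controls are always taken outside a null set of times.

**Definition 2.3.** The *hybrid cost* of an admissible control is

$$J(u;\theta,\sigma)=\sum_{i=0}^L\int_{t_i}^{t_{i+1}}l_i(x,u)\,dt+\sum_{i=1}^Lc_i^\theta(x(t_i^-))+h(x(t_f)).$$

The control $u$ is *locally optimal* if it minimizes $J(\cdot\,;\theta,\sigma)$ among the admissible controls in some $L^1$ neighbourhood of $u$.

## 3. The Hybrid Minimum Principle for Measurable Controls

### 3.1. Hamiltonian Functions and Poisson Brackets

For $\lambda=(x,p)\in T^*\mathcal M$ and $v\in U$ let

$$H_i^v(\lambda)=\langle p,f_i(x,v)\rangle+l_i(x,v).$$

We write $\{\alpha,\beta\}=\alpha_p\cdot\beta_x-\alpha_x\cdot\beta_p$. Thus $\{H,\beta\}$ is the derivative of $\beta$ along the Hamiltonian vector field $\overrightarrow H$.

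A *face* of $U$ means an exposed face, i.e. the set of minimizers of a linear function on $U$. The set $U$ itself is a face. A face is *nontrivial* if it has more than one point, and $U$ is *strictly convex* if it has no nontrivial face other than itself. For each nontrivial face $F$ we fix a finite set $V_F\subset F$ with the same affine hull as $F$.

**Definition 3.1.** A covector $\lambda$ is *degenerate* for the discrete state $i$ if there is a nontrivial face $F$ such that $H_i^v(\lambda)$ is independent of $v\in F$ and all iterated Poisson brackets of two or more of the functions $H_i^v$, $v\in F$, vanish at $\lambda$.

To interpret this, consider the fields $(f_i(\cdot,v),l_i(\cdot,v))$, $v\in F$, on $\mathcal M\times\mathbb R$. Their differences and iterated Lie brackets span the strong accessibility distribution of [17], and degeneracy means that $(p,1)$ annihilates it. Hence there are no degenerate covectors exactly when all these distributions contain the cost direction at every point.

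If $l_i=0$ and these distributions span $T\mathcal M$, only zero covectors are degenerate. For a single input this is the bracket condition of [1].

### 3.2. Adjoint Processes

The first part of the next proposition is the HMP. We include a proof because we need it under (2.1), together with the second part. The method is the time rescaling used in [3, 9].

**Proposition 3.2.** *Let $u$ be locally optimal for $(\theta,\sigma)$. There are a unique adjoint trajectory $\lambda=(x,p)$ and unique $\mu\in\mathbb R^L$, $E\in\mathbb R$ such that, almost everywhere on each $(t_i,t_{i+1})$,*

$$\dot\lambda=\overrightarrow{H}_i^{\,u(t)}(\lambda),\qquad H_i^{u(t)}(\lambda(t))=\min_{v\in U}H_i^v(\lambda(t))=E, \tag{3.1}$$

*and*

$$p(t_i^-)=T^*\zeta_i^\theta\,p(t_i^+)+dc_i^\theta+\mu_i\,dN_i,\qquad p(t_f)=dh(x(t_f)). \tag{3.2}$$

*Moreover, put*

$$\gamma=\sum_{i=1}^L\Big(\langle p(t_i^+),\partial_\theta\zeta_i^\theta(x(t_i^-))\rangle+\partial_\theta c_i^\theta(x(t_i^-))\Big).$$

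*For every $\epsilon>0$ there are $\delta,C>0$ such that each $(\theta',\sigma')$ within distance $\delta$ of $(\theta,\sigma)$ has an admissible control $u'$ with $\|u'-u\|_{L^1}<\epsilon$ and*

$$J(u';\theta',\sigma')\le J(u;\theta,\sigma)+\gamma\cdot(\theta'-\theta)-\mu\cdot(\sigma'-\sigma)+C\big(|\theta'-\theta|^2+|\sigma'-\sigma|^2\big). \tag{3.3}$$

*Proof.* See Appendix A. ∎

We write $\lambda_i^\pm=\lambda(t_i^\pm)$. Degeneracy of $\lambda_i^-$ refers to the discrete state $i-1$, and that of $\lambda_i^+$ to the discrete state $i$. By continuity, the minimized Hamiltonian equals $E$ at both covectors.

## 4. Regularity at the Switching Times

### 4.1. Free Families of Jumps

Let $u$ be locally optimal. Choose coordinates near $x(t_i^-)$ whose last coordinate is $N_i$, and any coordinates near $x(t_i^+)$. Write

$$x(t_i^-)=(x_i,\sigma_i),\qquad p(t_i^-)=(\pi_i,\nu_i),\qquad \lambda_i^+=(y_i,p_i),$$

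where $x_i,\pi_i\in\mathbb R^{n-1}$. Regarding $\xi=(x_i,p_i)_{i=1}^L$ as an independent variable, define

$$G(\theta,\xi)=\sum_{i=1}^L\Big(p_i\cdot\zeta_i^\theta(x_i,\sigma_i)+c_i^\theta(x_i,\sigma_i)\Big).$$

By (2.1) and (3.2), at the point determined by $u$ we have

$$G_\theta=\gamma,\qquad G_{x_i}=\pi_i,\qquad G_{p_i}=y_i. \tag{4.1}$$

**Definition 4.1.** The family of jumps is *free along $u$* if the matrix $G_{\xi\theta}$ has rank $L(2n-1)=\dim\xi$ at this point.

In other words, the parameters move the landing states $y_i$ and the tangential covectors $\pi_i$ independently. A change of coordinates multiplies $G_{\xi\theta}$ by an invertible block triangular matrix, so the definition is intrinsic.

Free families are easy to construct. Let $\mathcal M$ be compact or equal to $\mathbb R^n$, and let $\iota$ embed it in a Euclidean space, with $\iota=\mathrm{id}$ in the second case. Put

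$$y\oplus w=\exp_y\Big(\sum_jw_j\operatorname{grad}\iota^j(y)\Big),$$

which is $y+w$ in $\mathbb R^n$. The map $w\mapsto y\oplus w$ is a submersion for all $w$ in the Euclidean case, and for small $w$ in the compact case. With $\theta$ restricted accordingly, arbitrary data $\zeta_i,c_i$ belong to the two families

$$\zeta_i^\theta(x)=\zeta_i(x)\oplus b_i,\qquad c_i^\theta(x)=c_i(x)+a_i\cdot\iota(x),\qquad\theta=(a_i,b_i)_i, \tag{4.2}$$

$$\zeta_i^\theta(x)=\zeta_i(x)\oplus\big(b_i+A_i\iota(x)\big),\qquad c_i^\theta=c_i,\qquad\theta=(A_i,b_i)_i. \tag{4.3}$$

The family (4.2) is free along every locally optimal control. Indeed, $b_i$ moves $y_i$ arbitrarily, and $a_i$ moves $\pi_i$ arbitrarily without moving $y_i$.

The family (4.3) requires no switching costs, and it is free whenever all $p(t_i^+)\ne0$. In this case the variations with $\delta b_i+\delta A_i\,\iota(x(t_i^-))=0$ fix $y_i$ and move $\pi_i$ arbitrarily.

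### 4.2. Preliminary Lemmas

We use Alexandrov's theorem in the following form [19, Theorem 14.25]. If $W-C|\cdot|^2$ is a finite concave function on $\mathbb R^r$, then for almost every $\theta$ there is a symmetric matrix $D$ such that every supergradient of $W$ at $\theta'$ equals $\nabla W(\theta)+D(\theta'-\theta)+o(|\theta'-\theta|)$.

**Lemma 4.2.** *Let $G(\theta,\xi)$ be smooth on an open set $O\subset\mathbb R^r\times\mathbb R^d$ on which $G_{\xi\theta}$ has rank $d$. Let $K\subset\mathbb R^r$ be any set, and let $W:K\to\mathbb R$ and $\xi:K\to\mathbb R^d$ satisfy $(\theta,\xi(\theta))\in O$ and*

$$W(\theta')\le W(\theta)+G_\theta(\theta,\xi(\theta))\cdot(\theta'-\theta)+C|\theta'-\theta|^2,\qquad\theta,\theta'\in K. \tag{4.4}$$

*Put $z(\theta)=\big(\xi(\theta),G_\xi(\theta,\xi(\theta))\big)\in T^*\mathbb R^d$. If two functions $\alpha,\beta$ vanish and are differentiable at every point of $z(K)$, then $\{\alpha,\beta\}(z(\theta))=0$ for almost every $\theta\in K$.*

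*Proof.* Let $\gamma(\theta)=G_\theta(\theta,\xi(\theta))$. The map $(\theta,\xi)\mapsto(\theta,G_\theta)$ is an immersion, so it has smooth local left inverses. After splitting $K$ into countably many parts, we may assume that $K$, $W$ and $\gamma$ are bounded and that $\xi(\theta)$ is a smooth function of $(\theta,\gamma(\theta))$.

The infimum over $\theta\in K$ of the right side of (4.4) extends $W$ to $\mathbb R^r$. For this extension $W-C|\cdot|^2$ is finite and concave, and $\gamma(\theta)$ is a supergradient of $W$ at each $\theta\in K$.

Almost every $\theta\in K$ is an Alexandrov point of $W$ and a density point of $\overline K$. At such a point derivatives relative to $K$ are unique, and $\gamma$ has a symmetric derivative $D$. Hence $\xi$ has a derivative $A$ relative to $K$. With $B=G_{\xi\theta}$ we obtain $D=G_{\theta\theta}+B^TA$, so $B^TA$ is symmetric.

The derivative of $z$ is $Zw=(Aw,\ Bw+G_{\xi\xi}Aw)$. The symplectic product of $Zw$ and $Zw'$ is

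$$Bw\cdot Aw'-Bw'\cdot Aw=0.$$

Since $\ker Z\subset\ker B$, the rank of $Z$ is at least $d$. The image of $Z$ is therefore a Lagrangian subspace. The differentials $d\alpha$ and $d\beta$ vanish on it, so $\overrightarrow\alpha$ and $\overrightarrow\beta$ lie in it. Thus $\{\alpha,\beta\}(z(\theta))=0$. ∎

The next lemma concerns a single extremal in a single discrete state, whose index we omit. Let $\lambda(t)$ satisfy (3.1) on a one-sided neighbourhood of $t=0$, with $\lambda(0)=\lambda_0$ and with $u(t)$ in a nontrivial face $F$. Suppose that near $\lambda_0$

$$H^v-E=s_v\,\eta+\varphi_v,\qquad v\in F, \tag{4.5}$$

where all the functions are smooth and $s_v,\varphi_v$ are affine in $v$. Suppose also that for some $v_0\in V_F$

$$\varphi_{v_0}\equiv0,\qquad s_{v_0}(\lambda_0)\ne0,\qquad \liminf_{t\to0}\frac{|g(t)|}{|t|}>0,\quad\text{where } g(t)=\int_0^ts_{u(t')}(\lambda(t'))\,dt'. \tag{4.6}$$

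Put $\varphi_v^0=\varphi_v$ and $\varphi_v^{j+1}=\{\eta,\varphi_v^j\}$. Let $\mathcal A$ be the countable set formed by the functions $\varphi_v^j$, $v\in V_F$, $j\ge0$, and their iterated Poisson brackets.

**Lemma 4.3.** *In this setting, assume that*

$$\alpha,\beta\in\mathcal A,\quad\alpha(\lambda_0)=\beta(\lambda_0)=0\quad\Longrightarrow\quad\{\alpha,\beta\}(\lambda_0)=0. \tag{4.7}$$

*Then either $\lambda_0$ is degenerate, or there is an integer $k\ge0$ such that $\big(H^v(\lambda(t))-E\big)/|g(t)|^k$ converges, as $t\to0$, to a nonconstant affine function of $v\in F$.*

*Proof.* The proof expands the brackets along the extremal; see Appendix B. ∎

### 4.3. Statement of the Regularity Theorems

**Theorem 4.4.** *Assume A1–A2, let $U$ be a polytope or strictly convex, and fix $\sigma$. For almost every $\theta\in\Theta$ the following holds for every locally optimal control $u$ along which the family of jumps is free. On each side of each switching time $t_i$ for which the corresponding covector $\lambda_i^\pm$ is nondegenerate:*

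*(i) if $U$ is a polytope, $u$ is almost everywhere equal to a single vertex on a one-sided neighbourhood of $t_i$;*

*(ii) if $U$ is strictly convex, $u$ has a one-sided limit at $t_i$, which is an extreme point of $U$.*

In particular, if the system has no degenerate covectors and the family is (4.2), the conclusion holds on both sides of every switching of every locally optimal control.

For a Mayer problem with one switching and no switching cost, as in [18], one may use (4.3). If the distributions of Section 3.1 span $T\mathcal M$, the conclusion then holds whenever $p(t_1^-)$ and $p(t_1^+)$ are nonzero.

Theorem 4.4 allows the Hamiltonian to have several minimizers at the instant $t_i$. One more parameter for each switching removes this possibility and admits more control sets.

**Theorem 4.5.** *Assume A1–A2, and let $U$ have at most countably many nontrivial faces. For almost every $(\theta,\sigma)\in\Theta\times(-1,1)^L$ the following holds for every locally optimal control $u$ along which the family of jumps is free. At each nondegenerate $\lambda_i^\pm$ the Hamiltonian has a unique minimizer in $U$, and this minimizer is the corresponding one-sided limit of $u$.*

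The hypothesis on $U$ holds for polytopes, for strictly convex sets, and for every compact convex set in $\mathbb R^2$.

*Proof of Theorems 4.4 and 4.5.* The proofs combine (3.3) with the preliminary lemmas and are given in Appendix C. ∎

The theorems supply the limits used in the needle calculus of [18].

**Corollary 4.6.** *Suppose that one of the theorems applies on both sides of $t_i$, giving limits $u^\pm$. Put $f^-=f_{i-1}(x(t_i^-),u^-)$. Then $\langle dN_i,f^-\rangle\ne0$ and*

$$\mu_i=\frac{H_i^{u^+}(\lambda_i^+)-\langle T^*\zeta_i^\theta\,p(t_i^+)+dc_i^\theta,\ f^-\rangle-l_{i-1}(x(t_i^-),u^-)}{\langle dN_i,f^-\rangle}.$$

*If a needle of width $\epsilon$ is inserted at a Lebesgue time in $(t_{i-1},t_i)$, and the control is continued by $u^-$ beyond $t_i$, then the perturbed switching time is differentiable from the right at $\epsilon=0$.*

*Proof.* The denominator is nonzero by (2.1). The formula follows on inserting (3.2) into $H_{i-1}^{u^-}(\lambda_i^-)=E=H_i^{u^+}(\lambda_i^+)$.

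Let $Y$ be the first order state variation at $t_i^-$ produced by the needle. The perturbed trajectory of $f_{i-1}$ satisfies

$$N_i(x_\epsilon(t))-\sigma_i=\langle dN_i,f^-\rangle(t-t_i)+\epsilon\langle dN_i,Y\rangle+o(\epsilon+|t-t_i|).$$

It therefore meets $\mathcal S_i$ for small $\epsilon$. The first meeting time tends to $t_i$, and so it equals $t_i-\epsilon\langle dN_i,Y\rangle/\langle dN_i,f^-\rangle+o(\epsilon)$. ∎

## 5. Examples

The examples have $L=1$ and $t_0=0$. In this section subscripts on $x$ and $p$ denote components.

We use the following facts about Fuller's problem [20], which is to minimize $\int_0^\infty x_1^2\,dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$. From $(1,0)$ there is a unique optimal control $u^*$. It steers the state to the origin in a finite time $T$ and vanishes afterwards. Before $T$ it alternates between $\pm1$ on infinitely many intervals, whose lengths after the first form a geometric progression. The value function satisfies $\mathcal V\le C(|x_1|^{5/2}+|x_2|^5)$. Hence, for large $C'$,

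$$h_0=C'\big[(x_1^2+x_2^2)+(x_1^2+x_2^2)^3\big]\ge\mathcal V.$$

**Example 5.1 (exceptional parameters occur).** Let $\mathcal M=\mathbb R^3$, $U=[-1,1]$, $x(0)=(1,0,0)$, $t_f=3T$, $\sigma=0$, and

$$f_0=f_1=(x_2,u,1),\quad l_0=l_1=x_1^2,\quad h=h_0,\quad N=x_2+2x_3-2T,\quad\zeta=\mathrm{id},\quad c=0.$$

Since $\dot N=2+u\ge1$, every control is admissible. There are no degenerate covectors, because $H^1-H^0=p_2$ and

$$\{p_2,\{H^0,\{H^0,\{H^0,p_2\}\}\}\}=2.$$

The cost is at least $\mathcal V(1,0)$, with equality exactly for $u^*$, whose switching time is $T$. Thus the optimal control chatters into the switching manifold and leaves it on a singular arc.

The differentiability of the switching time asserted in [18, Lemma 4.2] fails here. A needle which replaces $-1$ by $1$ raises $x_2$ by $2\epsilon$. The new switching time $T-d$ is given by

$$\epsilon=d-\tfrac12x_2(T-d),$$

where $x_2$ is the unperturbed component. This relation between $d$ and $\epsilon$ is bi-Lipschitz. If $d/\epsilon$ had a limit, so would $x_2(T-d)/d$. Since the bang intervals shrink geometrically, the slopes of $x_2$ on successive intervals would then converge. They alternate between $\pm1$, which is a contradiction.

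By Theorem 4.4, if we take $\zeta(x)=x+b$ and $c(x)=a\cdot x$ instead, then for almost every $(a,b)$ every locally optimal control is bang on both sides of the switching.

**Example 5.2 (both parts of the freeness condition are needed).** In Example 5.1 take $f_1=0$, $l_1=0$, $h=x_1$ and $\zeta(x)=(h_0(x),0,0)+b$. The parameter $b$ moves the landing state arbitrarily, but it only adds a constant to the cost. For every $b$, the optimal controls agree with $u^*$ up to the switching time $T$.

Conversely, take $\zeta\equiv0$ in Example 5.1. Whatever the switching cost, every optimal control takes the singular value $0$ after the switching.

**Example 5.3 (the conditions on $U$ and on the brackets are needed).** Let $U$ be the circular cone $\{\sqrt{u_1^2+u_2^2}\le u_3\le1\}$ in $\mathbb R^3$. Take $\mathcal M=\mathbb R^2$, $x(0)=0$, $t_f=4$, $N=x_2-2$, and

$$f_0=(u_3,1),\qquad l_0=u_3-u_1\cos x_2-u_2\sin x_2,\qquad f_1=0,\qquad l_1=h=0.$$

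Use the free family $\zeta(x)=x+b$, $c(x)=(x_1-\tfrac12)^2+a\cdot x$, with $|a_1|<1$.

Every nontrivial face contains points $v,v'$ whose difference $d$ has $(d_1,d_2)\ne0$. We have

$$H_0^v-H_0^{v'}=(p_1+1)d_3-d_1\cos x_2-d_2\sin x_2.$$

Bracketing with $H_0^v$ differentiates this function in $x_2$, and its first two derivatives have no common zero. So the discrete state $0$ has no degenerate covectors.

Nevertheless, since $l_0\ge0$, every control of the form

$$u(t)=w(t)(\cos t,\sin t,1),\qquad0\le w\le1,\qquad\int_0^{2+\sigma}w\,dt=\frac{1-a_1}{2},$$

is optimal. For all $a,b,\sigma$, some of these controls have no left limit at the switching time. Hence Theorem 4.5 does not extend to all compact convex sets in $\mathbb R^3$.

The same failure occurs for $U=[0,1]$, $f_0=(u,1)$ and $l_0=0$. In that case $U$ is a polytope, but the covectors with $p_1=0$ are degenerate.

## Appendix A. Proof of Proposition 3.2

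We keep the switching times fixed and vary the speed at which the arcs are traversed. Let $w=(\theta',\sigma',\rho,\tilde u)$ be close to $w_0=(\theta,\sigma,0,u)$, where the functions $\rho$ and $\tilde u$ are measured in $L^\infty$. Define $x_w$ from $x_0$ by

$$\dot x_w=(1+\rho)f_i(x_w,\tilde u)\ \text{ on }(t_i,t_{i+1}),\qquad x_w(t_i^+)=\zeta_i^{\theta'}(x_w(t_i^-)).$$

Let $\hat J(w)$ be its cost, with $l_i$ replaced by $(1+\rho)l_i$, and put

$$\Psi_i(w)=N_i(x_w(t_i^-))-\sigma_i'\quad(1\le i\le L),\qquad\Psi_{L+1}(w)=\int_{t_0}^{t_f}\rho\,dt.$$

By A1, the maps $\hat J$ and $\Psi$ are smooth near $w_0$.

*Step 1: admissibility.* Suppose that $\Psi(w)=0$, that $\tilde u$ takes values in $U$, and that $w$ is close to $w_0$. By (2.1), $|N_i(x(t))-\sigma_i|\ge\kappa(t_i-t)$ on some interval $[t_i-\delta_0,t_i)$, with $\kappa>0$.

The functions $N_i(x_w)-\sigma_i'$ and $N_i(x)-\sigma_i$ both vanish at $t_i^-$, and their derivatives are uniformly close. Hence the first satisfies the same inequality with $\kappa/2$. On $[t_{i-1},t_i-\delta_0]$ the perturbed arc avoids $\{N_i=\sigma_i'\}$, by compactness and A2.

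The time change $t\mapsto t+\int_{t_0}^t\rho$ therefore turns $\tilde u$ into a control which is admissible for $(\theta',\sigma')$ and has cost $\hat J(w)$. This control tends to $u$ in $L^1$ as $w\to w_0$, as one sees by approximating $u$ with continuous functions.

*Step 2: the constraints.* For $\tau\in\mathbb R^{L+1}$ let $\rho_\tau=\sum_j\tau_j\mathbf 1_{[t_j-\delta_0,t_j]}$. The matrix $\partial\Psi/\partial\tau$ at $w_0$ is lower triangular, and its last diagonal entry is $\delta_0$. The linearized flow over an interval of length $\delta_0$ is $I+O(\delta_0)$, so for $i\le L$

$$\frac{\partial\Psi_i}{\partial\tau_i}=\sigma_i-N_i(x(t_i-\delta_0))+O(\delta_0^2).$$

For small $\delta_0$ this is nonzero by (2.1). By the implicit function theorem, every $w$ near $w_0$ can be corrected to satisfy $\Psi=0$ by adding $\rho_{\tau(w)}$ to $\rho$, where $\tau(\cdot)$ is smooth and $\tau(w_0)=0$.

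*Step 3: the multipliers.* For any $(\mu,E)$ let $\mathcal L=\hat J+\sum_{i\le L}\mu_i\Psi_i-E\Psi_{L+1}$. Define $\lambda$ backwards by the differential equation in (3.1) and by (3.2). Integrating $\frac d{dt}\langle p,\delta x\rangle$ over each arc gives

$$d\mathcal L(w_0)=\gamma\cdot\delta\theta-\mu\cdot\delta\sigma+\sum_{i=0}^L\int_{t_i}^{t_{i+1}}\Big[\big(H_i^u(\lambda)-E\big)\delta\rho+H_i^{u+\delta u}(\lambda)-H_i^u(\lambda)\Big]dt. \tag{A.1}$$

By Step 2 there is exactly one $(\mu,E)$ with $\partial_\tau\mathcal L(w_0)=0$. For this choice, (A.1) is also the differential of the cost of the corrected process.

Fix $(\theta',\sigma')=(\theta,\sigma)$. By Step 1 and local optimality, (A.1) is nonnegative for every $\delta\rho$ and every $\delta u$ with $u+\delta u\in U$. This gives (3.1).

Conversely, (3.1), (3.2) and (A.1) imply $\partial_\tau\mathcal L(w_0)=0$, which proves uniqueness. Finally, (3.3) is Taylor's formula for the cost of the correction of $(\theta',\sigma',0,u)$. ∎

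## Appendix B. Proof of Lemma 4.3

The affine function $v\mapsto H^v(\lambda(t))-E$ has minimum zero on $F$. So it is enough to obtain a limit which is not identically zero.

If $H^v(\lambda_0)-E$ is not identically zero on $F$, take $k=0$. Otherwise, (4.5) and (4.6) show that $\eta$ and all the $\varphi_v$ vanish at $\lambda_0$, and we assume this from now on.

*Step 1: brackets at $\lambda_0$.* A *word* of length $\ell$ is an iterated bracket of $\ell$ entries taken from $\eta$ and the $\varphi_v$, $v\in V_F$. Call it *mixed* if at least two entries are of the second kind.

A word which is not mixed equals $\eta$, $0$ or $\pm\varphi_v^{\ell-1}$. Since $\{\eta,\cdot\}$ is a derivation of the bracket, a mixed word is a linear combination of iterated brackets of functions $\varphi_v^j$ with $j\le\ell-2$.

Suppose that all $\varphi_v^j$ vanish at $\lambda_0$. By (4.7), so do all words. By the Leibniz rule, the ideal of smooth functions generated by the words is closed under the Poisson bracket. It contains every $H^v-E$, $v\in F$, by (4.5). Hence $\lambda_0$ is degenerate.

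Otherwise, let $k\ge1$ be the least integer for which $\kappa_v=\varphi_v^k(\lambda_0)$ is not identically zero in $v$. By (4.7), all words of length at most $k$, and all mixed words of length $k+1$, vanish at $\lambda_0$.

*Step 2: estimates along the extremal.* All functions are now evaluated at $\lambda(t)$. For any smooth $b$, (4.5) gives

$$\dot b=\dot g\,\{\eta,b\}+\{\varphi_u,b\}+\eta\,\{s_u,b\}. \tag{B.1}$$

Here $\varphi_u$ is a combination of the $\varphi_v$, $v\in V_F$, with bounded coefficients.

We claim that for $0\le j\le k$, all words of length at most $k+1-j$ are $O(|t|^j)$. This is clear for $j=0$. If it holds for some $j<k$, then by (B.1) a word of length at most $k-j$ has derivative $O(|t|^j)$. Such a word vanishes at $t=0$, so it is $O(|t|^{j+1})$. This proves the claim, and in particular

$$\eta=O(|t|^k). \tag{B.2}$$

Next, a mixed word of length $\ell\le k+1$ is $O(|t|^{k+2-\ell})$. For $\ell=k+1$ this holds because the word vanishes at $t=0$. For smaller $\ell$ it follows by downward induction from (B.1) and (B.2), since brackets of a mixed word with $\eta$ or $\varphi_v$ are mixed.

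*Step 3: the leading terms.* For $0\le j<k$, the bracket $\{\varphi_u,\varphi_v^j\}$ is a combination of mixed words of length $j+2$. Thus

$$\frac d{dt}\varphi_v^j=\dot g\,\varphi_v^{j+1}+O(|t|^{k-j}).$$

Starting from $\varphi_v^k=\kappa_v+O(|t|)$ and integrating repeatedly, we obtain

$$\varphi_v^j=\kappa_v\frac{g^{k-j}}{(k-j)!}+O(|t|^{k-j+1}),\qquad0\le j\le k. \tag{B.3}$$

*Step 4: convergence.* The identity $H^u=E$ reads $\dot g\,\eta=-\varphi_u$. Also, (B.1) and (B.2) give $\dot\eta=-\varphi_u^1+O(|t|^k)$. On substituting (B.3), the terms containing $\kappa_u$ cancel:

$$g\dot\eta-k\dot g\,\eta=-g\varphi_u^1+k\varphi_u+O(|t|^{k+1})=O(|t|^{k+1}).$$

By (4.6), $\eta/g^k$ has a bounded derivative, and so it has a limit $\eta_0$ as $t\to0$. Consequently

$$\frac{H^v(\lambda(t))-E}{g(t)^k}\longrightarrow s_v(\lambda_0)\,\eta_0+\frac{\kappa_v}{k!}.$$

If $\eta_0\ne0$, the limit is nonzero at $v_0$, because $\kappa_{v_0}=0$. If $\eta_0=0$, it is not identically zero by the choice of $k$. Since $g$ has constant sign near $0$ on the side considered, the lemma follows. ∎

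## Appendix C. Proof of Theorems 4.4 and 4.5

We first transfer Lemma 4.2 to locally optimal controls, then verify (4.7) on each side of a switching, and then deduce the two theorems.

Choose the coordinates of Section 4.1 from fixed countable atlases. There are countably many choices, so it suffices to treat one of them. By (4.1), the point $z=(\xi,G_\xi)$ has components $(x_i,\pi_i;y_i,p_i)_i$, and the symplectic form of Lemma 4.2 is

$$\sum_{i=1}^L\big(d\pi_i\wedge dx_i-dp_i\wedge dy_i\big). \tag{C.1}$$

Throughout, a *minimizer* means a locally optimal control along which the family is free.

*Step 1: the exceptional set.* Fix $\sigma$ and two functions $\alpha,\beta$ of $z$. Let $K$ be the set of $\theta$ which have a minimizer at whose point $z$ both functions vanish and are differentiable, while $\{\alpha,\beta\}(z)\ne0$. We show that $K$ is null.

For each $\theta\in K$ choose such a minimizer $u_\theta$. Choose a rational $\epsilon>0$ such that $u_\theta$ is optimal within $L^1$ distance $2\epsilon$, and then rational $\delta,C$ as in Proposition 3.2. Since $L^1$ is separable, $K$ splits into countably many parts on each of which $\epsilon,\delta,C$ are constant and

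$$|\theta-\theta'|<\delta,\qquad\|u_\theta-u_{\theta'}\|_{L^1}<\epsilon.$$

For $\theta,\theta'$ in one part, the control $u'$ constructed from $u_\theta$ in Proposition 3.2 lies within $2\epsilon$ of $u_{\theta'}$. It therefore costs at least as much as $u_{\theta'}$. By (3.3) and (4.1), the function $W(\theta)=J(u_\theta;\theta,\sigma)$ satisfies (4.4). Lemma 4.2 shows that each part is null.

It follows that, for any countable collection of functions of $z$, there is a null set of parameters outside which the following holds for every minimizer. *If two functions of the collection vanish and are differentiable at $z$, then their bracket vanishes at $z$.* Steps 2 and 3 specify the collection.

*Step 2: after a switching.* For a nontrivial face $F$ and $v_0\in V_F$, take

$$s_v=1,\qquad\eta=H_i^{v_0}-E,\qquad\varphi_v=H_i^v-H_i^{v_0}.$$

Then (4.5) and (4.6) hold, with the time origin at $t_i$ and $g=t-t_i$. The members of $\mathcal A$ do not depend on $E$, so they are functions of the component $(y_i,p_i)$ of $z$. We include them in the collection for all $i$, $F$ and $v_0$. Step 1 and (C.1) then give (4.7) at $\lambda_i^+$.

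*Step 3: before a switching.* Suppose that $u(t)$ lies in a nontrivial face $F$ on a left neighbourhood of $t_i$, and let $s_v=\langle dN_i,f_{i-1}(\cdot,v)\rangle$. There is a $v_0\in V_F$ with $s_{v_0}(x(t_i^-))\ne0$. Otherwise $N_i(x(t))-\sigma_i=O(|t-t_i|^2)$, contrary to (2.1). Take

$$\eta=\frac{H_{i-1}^{v_0}-E}{s_{v_0}},\qquad\varphi_v=H_{i-1}^v-E-s_v\eta.$$

Then $g=N_i(x(t))-\sigma_i$, and (4.5) and (4.6) hold.

We have $\{\eta,N_i\}=1$ and $\{\varphi_v,N_i\}=0$. By the Jacobi identity, every member of $\mathcal A$ commutes with $N_i$, and so it is independent of the normal momentum $\nu_i$. Over $\mathcal S_i$, the members of $\mathcal A$ are thus smooth functions $\alpha(x_i,\pi_i,E)$. Their brackets are computed in the variables $(x_i,\pi_i)$ with $E$ fixed.

It remains to express $E$ as a function of $z$, and for this we use the other side of the switching. If the minimizers of $v\mapsto H_i^v(\lambda_i^+)$ form a nontrivial face $F'$, let $e=H_i^w$ for some $w\in V_{F'}$. If the minimum is attained at a single point, let $e=\min_vH_i^v$, which is then differentiable at $\lambda_i^+$. In both cases $e$ belongs to a fixed countable list, it is differentiable at $\lambda_i^+$, and $e(\lambda_i^+)=E$.

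Include in the collection all the functions

$$\tilde\alpha(z)=\alpha\big(x_i,\pi_i,e(y_i,p_i)\big),\qquad\alpha\in\mathcal A,$$

for all $i$, $F$, $v_0$ and $e$. By (C.1), at the point $z$ of the minimizer,

$$\{\tilde\alpha,\tilde\beta\}=\{\alpha,\beta\}-\alpha_E\,\beta_E\,\{e,e\}=\{\alpha,\beta\}.$$

Step 1 therefore gives (4.7) at $\lambda_i^-$.

*Step 4: proof of Theorem 4.4.* Take $\theta$ outside the null set of Step 1. Consider a minimizer and a side of $t_i$ on which its covector is nondegenerate.

Let $U$ be a polytope. Choose a face $F$ of least dimension which contains $u(t)$ for almost all $t$ in some neighbourhood on that side. Suppose that $F$ is nontrivial. By Steps 2 and 3, Lemma 4.3 applies. Its limit function has minimum zero on $F$, attained on a proper face $F_0$ of $F$, and $F_0$ is also a face of $U$.

For $t$ near $t_i$, every vertex $v$ of $F$ outside $F_0$ satisfies $H^v(\lambda(t))>E$. Hence (3.1) forces $u(t)\in F_0$, contrary to the choice of $F$. So $F$ is a vertex, which proves (i).

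Let $U$ be strictly convex and not a point, and apply Lemma 4.3 with $F=U$. The values $u(t)$ minimize affine functions which converge to a nonconstant affine function on $U$. The limit function has a unique minimizer, which is an extreme point, and so $u(t)$ converges to it. This proves (ii).

*Step 5: proof of Theorem 4.5.* Now take $(\theta,\sigma)$ as the parameter, adjoin $\nu=(\nu_i)_i$ to $\xi$, and put $\hat G=G-\nu\cdot\sigma$. The normal component of (3.2) gives

$$\hat G_\theta=\gamma,\qquad\hat G_\sigma=-\mu,\qquad\hat G_\nu=-\sigma.$$

The mixed Hessian of $\hat G$ is block triangular, with diagonal blocks $G_{\xi\theta}$ and $-I$, so it has full row rank. By (3.3), Step 1 applies to $\hat G$ without change. The point $z$ is now the full list $(\lambda_i^-,\lambda_i^+)_i$. The symplectic form is (C.1) plus $\sum_id\nu_i\wedge d\sigma_i$, which is the sum over $i$ of the differences of the canonical forms on the two copies of $T^*\mathcal M$.

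For each switching and each side, include in the collection the iterated brackets of the Hamiltonians $H^v$, $v\in V_F$, of that side, for all nontrivial faces $F$. Include also the differences $H^v-e$, where $e$ runs through the countable list of Step 3 formed on the opposite side. The collection is countable by the hypothesis on $U$.

Take $(\theta,\sigma)$ outside the resulting null set. Suppose that the Hamiltonian at one of $\lambda_i^\pm$ is minimized on a nontrivial face $F$. Choose $e$ at the opposite covector as in Step 3. Then all the functions $H^v-e$, $v\in V_F$, vanish and are differentiable at $z$. For any smooth function $b$ on the side considered we have, up to sign,

$$\{H^v-e,\,H^w-e\}=\{H^v,H^w\},\qquad\{H^v-e,\,b\}=\{H^v,b\}.$$

By induction, all iterated brackets of the $H^v$, $v\in F$, vanish at this covector, which is therefore degenerate.

At a nondegenerate covector the Hamiltonian thus has a unique minimizer. The control converges to it by (3.1), the compactness of $U$ and the one-sided continuity of $\lambda$. ∎

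## References

[1] A. A. Agrachev, *On regularity properties of extremal controls*, J. Dynam. Control Systems, 1 (1995).

[2] Z. M. Balogh, *Size of characteristic sets and functions with prescribed gradient*, J. Reine Angew. Math., 564 (2003).

[3] T. Bayen, A. Bouali and L. Bourdin, *The hybrid maximum principle for optimal control problems with spatially heterogeneous dynamics is a consequence of a Pontryagin maximum principle for $L^1_\square$-local solutions*, SIAM J. Control Optim., 62 (2024).

[4] F. Boarotto, Y. Chitour and M. Sigalotti, *Fuller singularities for generic control-affine systems with an even number of controls*, SIAM J. Control Optim., 58 (2020); arXiv:1909.01061.

[5] F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 36 (2019); arXiv:1705.10055.

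[6] A. Bressan, M. Mazzola and K. T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*, arXiv:2501.10572.

[7] W. Clark and M. Oprea, *Symplectic geometry in hybrid and impulsive optimal control*, arXiv:2504.15117.

[8] M. Derridj, *Sur un théorème de traces*, Ann. Inst. Fourier, 22 (1972).

[9] A. V. Dmitruk and A. M. Kaganovich, *The hybrid maximum principle is a consequence of Pontryagin maximum principle*, Systems Control Lett., 57 (2008).

[10] M. Garavello and B. Piccoli, *Hybrid necessary principle*, SIAM J. Control Optim., 43 (2005).

[11] I. Kupka, *The ubiquity of Fuller's phenomenon*, in Nonlinear Controllability and Optimal Control, Dekker, 1990.

[12] A. Pakniyat and P. E. Caines, *On the hybrid minimum principle*, arXiv:1710.05521.

[13] M. S. Shaikh and P. E. Caines, *On the hybrid optimal control problem: theory and algorithms*, IEEE Trans. Automat. Control, 52 (2007).

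[14] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979).

[15] H. J. Sussmann, *A weak regularity theorem for real analytic optimal control problems*, Rev. Mat. Iberoamericana, 2 (1986).

[16] H. J. Sussmann, *A maximum principle for hybrid optimal control problems*, in Proc. 38th IEEE Conf. Decision and Control, 1999.

[17] H. J. Sussmann and V. Jurdjevic, *Controllability of nonlinear systems*, J. Differential Equations, 12 (1972).

[18] F. Taringoo and P. E. Caines, *On the optimal control of impulsive hybrid systems on Riemannian manifolds*, SIAM J. Control Optim., 51 (2013); arXiv:1209.4609.

[19] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[20] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
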